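# Does Debt Swapping Ever Stop? Stability of Financial Networks under Worst-Case Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a debt swap, two banks exchange incoming contracts of equal weight. Papp and Wattenhofer showed that a swap can be *positive*, meaning that it improves the worst-case outcome of both banks, and that it can harm third parties. We ask whether banks that keep making such swaps ever come to rest, and whether there is any network in which they could rest.

For entire contracts, both answers can be negative, already when only two banks have funds. Deciding whether positive swaps terminate is PSPACE-complete for worst-set shocks and PSPACE-hard for worst-sum shocks. This holds even if the network stays acyclic along every sequence of positive swaps.

For divisible contracts, a stable network always exists, provided that every indebted bank owes something to outside creditors who do not trade. This holds in both shock models and under arbitrary closed convex restrictions on who may hold which debt. The reason is that feedback through the network can change how much a bilateral trade gives to a party, but cannot change the sign. Finding an approximately stable network is PPAD-complete when the restrictions are bounds on individual exposures and shocks hit a constant number of banks. Existence fails if four banks may trade jointly.

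## 1 Introduction

A bank's exposure to a crisis depends on who owes it money, on who owes money to those debtors, and so on through the financial system. Hence a bank that rearranges its own claims also rearranges the risks of its creditors.

Papp and Wattenhofer [16] studied a particularly simple rearrangement, the *debt swap*, in which two creditors exchange contracts of the same weight. They proved that a swap cannot increase the assets of both banks in a static network. However, it can be positive for both if each bank considers the worst shock of every size. They also found that a positive swap can hurt a third bank.

The injured bank may respond with a swap of its own, which may hurt yet another bank. Our goal is to understand where this process leads. Must it stop? If not, could a regulator at least arrange the contracts so that no two banks want to trade?

We first consider swaps of entire contracts. As long as the network remains a tree, a positive swap harms nobody, and the process stops. In general, there are networks from which no sequence of swaps, positive or not, leads to a stable network. Deciding whether the process terminates is PSPACE-hard in both worst-case models of [16], and PSPACE-complete in the worst-set model. The hard instances are acyclic at every step and have only two banks with funds. In particular, every individual swap in them is easy to evaluate.

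We then allow banks to exchange portions of contracts, and we assume that every indebted bank has some debt to non-trading creditors, such as depositors. Our negative examples satisfy this assumption too. With divisible debts, there is always a network in which no two banks have a mutually beneficial trade, even if they anticipate all its effects on the clearing. The result allows any closed convex restrictions, such as exposure limits or contracts that cannot be sold.

Finally, we show the limits of this existence theorem. With bounds on individual exposures and shocks to a constant number of banks, finding an approximately stable network is PPAD-complete. There are also markets in which every stable network leaves all trading banks worse off than they were initially, and in which no network is stable against trades among four banks.

## 2 Related Work

We use the clearing model of Eisenberg and Noe [6]. Swaps, shock functions and positivity are taken from [16], which also suggests swapping portions of debts. That paper analyzes single operations and does not address termination or the existence of stable networks.

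The closest work is by Froese, Hoefer and Wilhelmi [8], who study sequences of swaps without shocks. In that setting, a swap that helps one party and does not hurt the other is a Pareto improvement, so such swaps always terminate. For ranking-based payments, they prove that locally maximizing one bank's assets is PLS-complete. They also prove that reaching a given network while keeping one bank's assets above a threshold is PSPACE-complete. In our setting every step needs the consent of both parties, and termination itself is in question. Claims trades, including fractional ones, have also been studied without shocks [11, 12].

Our stability notion is a variant of pairwise stability, for which improvement cycles are well known in abstract network formation [13]. Kanellopoulos *et al.* [14] study equilibria of games in which banks transfer debts. Donaldson *et al.* [5] examine the pairwise stability of specific topologies in a model with debt dilution. PPAD-completeness is known for clearing with credit default swaps [18], whereas clearing in our networks takes polynomial time.

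We borrow several ideas. Reading the propagation of losses as a random walk that ends at outside creditors is standard; see Glasserman and Young [10]. Valuing claims by an agent's worst-case scenarios comes from the theory of trade under ambiguity [1], where payoffs do not depend on who holds the claims. Our reductions use the kernel dynamics of a digraph, as studied by Gadouleau and Kutner [9]. Reachability in general asynchronous Boolean networks is known to be PSPACE-complete [2], and we prove the restricted form that we need.

## 3 Model and motivation

### 3.1 Financial networks

A network has a set $B$ of banks, funds $e_v\ge 0$, and a matrix $L$ of liabilities $l_{u,v}\ge0$ with $l_{u,u}=0$. We write $l_u=\sum_v l_{u,v}$. A *clearing vector* $r\in[0,1]^B$ and the corresponding assets satisfy
$$a_v=e_v+\sum_u r_u\,l_{u,v},\qquad r_v=\min(1,a_v/l_v),$$
with $r_v=1$ if $l_v=0$. There is a greatest clearing vector, which is monotone in the funds and computable in polynomial time [6, 17]. Assets refer to this vector.

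### 3.2 Shock models

In the *worst-set* model, $\mathcal S_k$ is the set of fund vectors obtained by setting the funds of $k$ banks to zero. The *limited* worst-set model only considers sizes $k\le K$, for some $K\ge1$. In the *worst-sum* model, $\mathcal S_\rho$ is the set of fund vectors obtained by removing a total of $\rho$ from the banks' funds.

In each case, the *shock function* $f_v$ maps a size $j$ to the minimum of $a_v$ over $\mathcal S_j$. We write $f'>f$ if $f'\ge f$ everywhere and $f'\ne f$. Statements that do not name a model hold in all three.

### 3.3 Motivation: hedging in a circle

Suppose that all money originates from two banks $s_1$ and $s_2$. Banks $v$ and $w$ can swap two contracts, one backed mostly by $s_1$ and the other mostly by $s_2$. If the remaining claims of $v$ lean slightly towards $s_1$, and those of $w$ towards $s_2$, then both banks want $v$ to hold the second contract.

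After this hedge, $v$ as a whole leans towards $s_2$ and $w$ leans towards $s_1$. A second pair, consisting of a creditor of $v$ and a creditor of $w$, therefore wants the opposite arrangement. If three pairs lend to each other in a circle, they cannot all be satisfied. Section 4.3 makes this example precise.

### 3.4 Swapping and terminology

**Definition 1 (Swap [16]).** Let $u_1,u_2,v_1,v_2$ be distinct banks with $l_{u_1,v_1}=l_{u_2,v_2}>0$ and $l_{u_1,v_2}=l_{u_2,v_1}=0$. A *swap* exchanges the creditors of these two contracts. It is *positive* if $f'_{v_1}>f_{v_1}$ and $f'_{v_2}>f_{v_2}$, where primes refer to the new network.

We call a network *swap-stable* if it has no positive swap. For divisible debts, we specify the admissible networks directly.

**Definition 2 (Market).** Fix the banks, their funds, and a set $O\subseteq B$ of *outside creditors* without liabilities. A *market* is a nonempty compact convex set $\mathcal M$ of liability matrices such that

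- the totals $l_u$ and all debts to $O$ are the same throughout $\mathcal M$, and
- for some $\eta\in(0,1]$, every bank $u$ owes at least $\eta\,l_u$ to $O$.

A *box market* is a market described by rational lower and upper bounds on each $l_{u,v}$, together with the total outgoing and total incoming liabilities of each bank.

For example, fixing only these totals and the debts to $O$ describes free trade in portions of interbank debt. Setting two bounds equal makes a contract non-transferable.

**Definition 3 (Trade).** A *trade* between two banks $v_1,v_2\notin O$ replaces $L\in\mathcal M$ by some $L'\in\mathcal M$ that differs from $L$ only in the debts owed to $v_1$ and $v_2$. A network is *$\delta$-stable* if no trade with $f'_{v_1}\ge f_{v_1}$ and $f'_{v_2}\ge f_{v_2}$ raises any value of these two functions by more than $\delta$. It is *stable* if it is $0$-stable.

A trade may involve portions of any number of contracts. Stability also excludes trades that help only one party and leave the other indifferent.

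## 4 Swapping entire debts

### 4.1 Tree networks

Call a network *tree-like* if it is acyclic and has at most one directed path between any two banks.

**Theorem 1.** *A positive swap between two tree-like networks gives $f'_w\ge f_w$ for every bank $w$. Hence every sequence of positive swaps through tree-like networks is finite.*

*Proof.* We use the recursion behind the tree algorithm of [16]. Let $u_1,\dots,u_p$ be the debtors of $w$. Their sets of ancestors, each including $u_i$ itself, are disjoint and do not contain $w$. Therefore
$$f_w(j)=\min_{j_0+\dots+j_p\le j}\Big(e_w(j_0)+\sum_{i=1}^p l_{u_i,w}\min\big(1,f_{u_i}(j_i)/l_{u_i}\big)\Big),$$
where $e_w(j_0)$ is what remains of $e_w$ after a shock of size $j_0$ aimed at $w$.

This formula is monotone in the $f_{u_i}$, and it is unchanged by the swap unless $w$ is one of the two parties. The parties improve by assumption. Induction along a topological order of the new network gives $f'_w\ge f_w$ for all $w$. Since some improvement is strict in every step, none of the finitely many reachable networks can occur twice. ∎

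### 4.2 Networks from linear equations

All our negative results use one construction. It has $q$ funded banks, called *sources*, and $m$ pairs $(v_i,w_i)$ of *traders*. We describe a trader $u$ by its *tilt* $h_u\in\mathbb R^q$. This is a vector with coordinate sum zero, which measures how unevenly $u$ depends on the sources.

A *form* is an expression $F(h)=b+\sum_u\lambda_uh_u$, where $b\in\mathbb Q^q$ has coordinate sum zero and the coefficients $\lambda_u$ are nonnegative rationals. A *scheme* gives four forms $P_i,Q_i,V_i,W_i$ for each pair, such that all coefficients of all forms sum to at most $1/32$. For $x\in[0,1]^m$, the tilts are defined by
$$
\begin{aligned}
h_{v_i}&=V_i(h)+(1-x_i)P_i(h)+x_iQ_i(h),\\
h_{w_i}&=W_i(h)+x_iP_i(h)+(1-x_i)Q_i(h).
\end{aligned}\tag{1}
$$
The right side is a contraction, so the solution is unique. One should think of $P_i$ and $Q_i$ as the contracts that pair $i$ can swap, and of $V_i$ and $W_i$ as its other claims.

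Let $\beta\ge1$ bound the absolute values of all entries of the constants $b$. Set $\gamma=1/(2q\beta)$, $d_i=1+i/(3m)$, $g_{v_i}=3$ and $g_{w_i}=4$.

**Lemma 2.** *From a scheme one can compute in polynomial time a box market $\{G(x):x\in[0,1]^m\}$ with the following properties.*

*(a) The banks are the traders, one bank for each form, two outside creditors, and $q$ sources. Each source has funds $E=33m$, and no other bank has funds. Apart from debts to the outside creditors, the contracts are these:*

- *the sources owe money to the form banks;*
- *a trader owes money to $F$ exactly if its coefficient in $F$ is positive;*
- *$V_i$ owes $2d_i$ to $v_i$, and $W_i$ owes $3d_i$ to $w_i$;*
- *$P_i$ owes $(1-x_i)d_i$ to $v_i$ and $x_id_i$ to $w_i$, and $Q_i$ owes these amounts in the opposite order.*

*(b) For $x\in\{0,1\}^m$, the swaps available in $G(x)$ are exactly the flips of one coordinate of $x$.*

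*(c) If each source $s$ keeps a fraction $y_s$ of its funds, and $\bar y$ is the mean of the $y_s$, then a trader $u$ of pair $i$ has assets $d_i\big(g_u\bar y+\gamma\langle h_u,y\rangle\big)$.*

The proof is in Appendix A. Every bank other than the outside creditors owes exactly as much as it can receive, which makes clearing linear. Distinct weights rule out unwanted swaps.

In the rest of this section $q=2$, and we identify a tilt $(h,-h)$ with the number $h$.

**Lemma 3.** *For $q=2$, flipping $x_i$ is a positive swap if and only if it strictly decreases both $|h_{v_i}|$ and $|h_{w_i}|$.*

*Proof.* Apply Lemma 2(c). In the worst-set model, $f_u(0)=d_ig_u$, $f_u(1)=d_i(g_u/2-\gamma|h_u|)$, and $f_u(k)=0$ for $k\ge2$. In the worst-sum model, for $t\in[0,2]$,
$$f_u(tE)=d_i\big(g_u(1-t/2)-\gamma|h_u|\min(t,2-t)\big).$$
In each case, $f_u'>f_u$ exactly when $|h'_u|<|h_u|$. ∎

### 4.3 No stable network

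Let $D$ be a loopless digraph on $N$ vertices. In a state $x\in\{0,1\}^N$, vertex $i$ is *on* if $x_i=1$. Let $\sigma_i=2x_i-1$, and let $\nu_i(x)$ count the in-neighbors of $i$ that are on.

We call $i$ *unhappy* if it is on with $\nu_i\ge1$, or off with $\nu_i=0$. The states without unhappy vertices are the *kernels* of $D$. The directed triangle has no kernel, and deciding whether a kernel exists is NP-complete [3].

Set $\varepsilon=1/(256N^3)$. Given traders $u_1,\dots,u_N$ and a sign, define the forms
$$Z_i^\pm[u]=\varepsilon\Big(\sum_{j\to i}(h_{u_j}\pm1)\mp1\Big).$$
Write $\zeta_i=\pm Z_i^\pm[u]$. In our schemes we will have $\pm h_{u_j}=\sigma_j+t_j\zeta_j$ with $t_j\in\{0,1\}$, and so
$$\zeta_i=\varepsilon\Big(2\nu_i-1+\sum_{j\to i}t_j\zeta_j\Big).$$
This gives $\|\zeta\|_\infty\le4N\varepsilon$, and then $|\zeta_i/\varepsilon-(2\nu_i-1)|\le4N^2\varepsilon<0.1$. Consequently,
$$0.9\,\varepsilon\le|\zeta_i|\le2N\varepsilon,\qquad \zeta_i>0\iff\nu_i\ge1.\tag{2}$$

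**Theorem 4.** *There is a network with two funded banks from which no sequence of swaps, positive or not, leads to a swap-stable network. Deciding whether such a sequence exists is NP-hard for networks with two funded banks.*

*Proof.* Use one pair for each vertex of $D$, with
$$P_i=-1,\qquad Q_i=1,\qquad V_i=Z_i^+[v],\qquad W_i=Z_i^-[w].$$
By (1), $h_{v_i}=\sigma_i+\zeta_i$. The numbers $-h_{w_i}$ satisfy the same equations as the $h_{v_i}$, so $|h_{w_i}|=|h_{v_i}|=1+\sigma_i\zeta_i$.

By (2), this value exceeds $1$ if $i$ is unhappy and is below $1$ otherwise. Flipping $x_i$ does not change $\nu_i$, so it reverses the happiness of $i$. By Lemma 3, the flip is positive exactly if $i$ is unhappy.

By Lemma 2(b), the networks reachable from $G(0)$ are the $G(x)$ with $x\in\{0,1\}^N$. One of them is swap-stable if and only if $D$ has a kernel. ∎

### 4.4 Complexity analysis

The example above contains cycles of debt. One might hope that positive swaps terminate as long as the network stays acyclic, since harm then only travels downstream. However, swaps can change which banks are downstream of which. We exploit this by routing the influence of one trader on another through the swapped contract itself.

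We need the following lemma, which is proved in Appendix B.

**Lemma 5.** *Given a deterministic Turing machine confined to an explicitly given binary tape, one can compute in polynomial time a loopless digraph and a state $x^0$ with these properties:*

- *no arc joins two vertices that are on in $x^0$;*
- *every state reached from $x^0$ by flipping unhappy vertices has at most one unhappy vertex;*
- *a kernel is reached if and only if the machine halts.*

**Theorem 6.** *It is PSPACE-hard to decide whether some sequence of positive swaps from a given network reaches a swap-stable network. It is also PSPACE-hard to decide whether every sequence of positive swaps is finite. Both statements hold even if only two banks have funds and every network reachable by positive swaps is acyclic. In the worst-set model, limited or not, both problems are PSPACE-complete.*

*Proof.* Halting for the machines of Lemma 5 is PSPACE-complete. Given the digraph from the lemma, create two pairs $(v_i^+,w_i^+)$ and $(v_i^-,w_i^-)$ for each vertex. Their states are $x_i^+$ and $x_i^-$, and their forms are
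$$P_i^\pm=\mp1,\qquad Q_i^\pm=\pm1+Z_i^\pm[v^\pm],\qquad V_i^\pm=0,\qquad W_i^\pm=3N\,Z_i^\mp[v^\mp].$$
The coefficients sum to at most $8N^3\varepsilon=1/32$. We start with $x^+=x^-=x^0$.

*The positive swaps.* Let $\zeta_i^\pm=\pm Z_i^\pm[v^\pm]$. Equation (1) gives
$$\pm h_{v_i^\pm}=\sigma_i^\pm+x_i^\pm\zeta_i^\pm,\qquad
\pm h_{w_i^\pm}=-\sigma_i^\pm+(1-x_i^\pm)\zeta_i^\pm-3N\zeta_i^\mp.$$
Thus (2) holds for $\zeta^\pm$ and $\nu(x^\pm)$, and the absolute tilts are as follows.

| | $x_i^\pm=0$ | $x_i^\pm=1$ |
|---|---|---|
| $v_i^\pm$ | $1$ | $1+\zeta_i^\pm$ |
| $w_i^\pm$ | $1+\zeta_i^\pm-3N\zeta_i^\mp$ | $1+3N\zeta_i^\mp$ |

Bank $v_i^\pm$ strictly prefers state $1$ if $\nu_i(x^\pm)=0$, and state $0$ otherwise. By (2), we have $3N|\zeta_i^\mp|>|\zeta_i^\pm|$. Hence $w_i^\pm$ strictly prefers state $1$ if $\nu_i(x^\mp)=0$, and state $0$ otherwise. We obtain the following rule.

> (∗) Switching a copy of $i$ on is positive exactly if $\nu_i(x^+)=\nu_i(x^-)=0$. Switching it off is positive exactly if both numbers are at least $1$.

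*The simulation.* Suppose that $x^+=x^-=x$. If $x$ is a kernel, then no swap is positive. Otherwise, let $i$ be the only unhappy vertex, and let $x'$ be $x$ with $i$ flipped. By (∗), the positive swaps are the flips of the two copies of $i$.

After one of them, one copy of the state still equals $x$. Every other vertex is happy in $x$, so (∗) blocks both of its flips. Since $\nu_i(x')=\nu_i(x)$, the only positive swap is the flip of the second copy of $i$. This leads to $x^+=x^-=x'$.

So every maximal sequence of positive swaps is finite if the machine halts, and every such sequence is infinite otherwise.

*Acyclicity.* We use Lemma 2(a). The traders $w_i^\pm$ occur in no form, so they only owe money to outside creditors. Hence neither they nor the banks $W_i^\pm$ lie on a cycle. The banks $P_i^\pm$ and $V_i^\pm$ have only sources as debtors.

A cycle must therefore consist of segments $v_j^\pm\to Q_i^\pm\to v_i^\pm$. Such a segment exists only if $j\to i$ and $x_i^\pm=1$. So a cycle of debts requires a cycle of $D$ whose vertices are all on in one copy. There is no such cycle initially. By (∗), a vertex is switched on only when all its in-neighbors are off, so none is ever created.

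*Membership.* Worst-set shock functions can be computed in polynomial space by enumerating the shocks. We can guess positive swaps one at a time, either until the network is swap-stable or until a guessed network repeats. Savitch's theorem puts both problems in PSPACE. ∎

## 5 Swapping divisible debts

### 5.1 The effect of a trade

Since the totals $l_u$ are fixed, a trade is described by a vector $z\in\mathbb R^B$. Bank $u$ owes $z_u$ more to $v_1$ and $z_u$ less to $v_2$. At the old recovery rates, $v_1$ would gain $\langle z,r\rangle$.

Of course, the trade changes the recovery rates, and it may change which banks default. We show that this naive estimate nevertheless has the correct sign, however large the trade is.

**Lemma 7.** *Let $\mathcal M$ be a market, and let $B_0=B\setminus O$.*

*(a) For all $L,L'\in\mathcal M$ and all fund vectors $e,e'$,*
$$\sum_{v\in B_0}|a_v(L',e')-a_v(L,e)|\le\frac1\eta\Big(\|e'-e\|_1+\sum_{u,v}|l'_{u,v}-l_{u,v}|\Big).$$

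*(b) Let a trade $z$ between $v_1$ and $v_2$ lead from $L$ to $L'$. For every fund vector $e$ there is a $\kappa\in[\eta,1/\eta]$ such that*
$$a_{v_1}(L',e)-a_{v_1}(L,e)=\kappa\,\langle z,r(L,e)\rangle .$$

*Proof.* We use row vectors. Subtracting the two clearing equations gives
$$a'-a=c+(r'-r)L',\qquad\text{where } c=e'-e+r(L'-L).$$
For each $u$ with $l_u>0$ there is a $\theta_u\in[0,1]$ with
$$l_u(r'_u-r_u)=\min(a'_u,l_u)-\min(a_u,l_u)=\theta_u(a'_u-a_u).$$
For $u,v\in B_0$, let $\Pi_{u,v}=\theta_ul'_{u,v}/l_u$, with a zero row if $l_u=0$. The rows of $\Pi$ sum to at most $1-\eta$. On $B_0$ we have $a'-a=c+(a'-a)\Pi$, and hence
$$a'-a=c\,\Gamma,\qquad \Gamma=\sum_{t\ge0}\Pi^t.$$
The matrix $\Gamma$ is nonnegative with row sums at most $1/\eta$. This proves (a).

In (b), the vector $c$ equals $\langle z,r\rangle$ at $v_1$, equals $-\langle z,r\rangle$ at $v_2$, and vanishes elsewhere. So the claimed equation holds with $\kappa=\Gamma_{v_1,v_1}-\Gamma_{v_2,v_1}$.

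View $\Pi$ as a random walk that stops with the missing probability. Then $\Gamma_{u,v}$ is the expected number of visits to $v$ when starting from $u$. Thus $\Gamma_{v_2,v_1}=p\,\Gamma_{v_1,v_1}$, where $p$ is the probability of ever reaching $v_1$ from $v_2$. The walk must survive its first step, so $p\le1-\eta$. Since $1\le\Gamma_{v_1,v_1}\le1/\eta$, we get $\kappa=(1-p)\Gamma_{v_1,v_1}\in[\eta,1/\eta]$. ∎

### 5.2 A stable network always exists

The factor $\kappa$ depends on the shock and on the trade. This does not matter for worst-case objectives. To preserve its minimum, a bank must avoid a loss in *every* shock that currently attains the minimum, and this is a condition on signs alone.

**Theorem 8.** *Every market contains a stable network.*

*Proof.* In the worst-set models, let $J$ be the set of all shock sizes. In the worst-sum model, let $J$ be a countable dense set of sizes. In that model, every vector in $\mathcal S_\rho$ is within $\ell_1$-distance $|\rho-\rho'|$ of $\mathcal S_{\rho'}$, so the shock functions of banks in $B_0$ are continuous by Lemma 7(a). Hence in every model, $f'_v>f_v$ implies a strict inequality at some $j\in J$.

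Fix positive weights $\alpha_j$, $j\in J$, with sum $1$. For $v\in B_0$ and $L\in\mathcal M$, define the set of *valuations*
$$\Omega_v(L)=\sum_{j\in J}\alpha_j\operatorname{conv}\big\{r(L,e):\ e\text{ minimizes }a_v(L,\cdot)\text{ on }\mathcal S_j\big\}\subseteq[0,1]^B.$$
The sets $\mathcal S_j$ are compact and do not depend on $L$. The functions $a_v$ and $r$ are continuous by Lemma 7(a). By Berge's maximum theorem, each summand has nonempty compact convex values and a closed graph. The same holds for $\Omega_v$, since by a diagonal argument every sequence has a subsequence along which all summands converge.

For a tuple $\omega=(\omega_v)_{v\in B_0}$ of vectors in $[0,1]^B$, let $\Lambda(\omega)$ be the set of $L\in\mathcal M$ that maximize
$$\sum_{v\in B_0}\sum_u l_{u,v}\,\omega_v(u).\tag{3}$$
This correspondence also has nonempty convex values and a closed graph. By Kakutani's theorem, there are $L$ and $\omega$ with $L\in\Lambda(\omega)$ and $\omega_v\in\Omega_v(L)$ for all $v\in B_0$.

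Suppose that $L$ is not stable. Then some trade $z$ gives $f'_{v_1}>f_{v_1}$ and $f'_{v_2}\ge f_{v_2}$. If $e$ is a worst shock of size $j$ for $v_1$ in $L$, then
$$a_{v_1}(L',e)\ge f'_{v_1}(j)\ge f_{v_1}(j)=a_{v_1}(L,e).$$
Lemma 7(b) gives $\langle z,r(L,e)\rangle\ge0$. For at least one $j\in J$, the inequality is strict for all worst shocks of that size. Averaging yields $\langle z,\omega_{v_1}\rangle>0$.

The same argument for $v_2$ yields $\langle -z,\omega_{v_2}\rangle\ge0$. So the trade strictly increases (3), which contradicts $L\in\Lambda(\omega)$. ∎

In particular, the networks of Theorem 4 have a stable arrangement once their swappable contracts can be split.

### 5.3 Complexity analysis

We now show that the fixed point in this proof reflects the true complexity of the problem. We first build a market in which each pair of traders wants its coordinate of $x$ to match a prescribed affine function of the others.

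**Lemma 9.** *Consider the limited worst-set model with a fixed $K\ge1$. Give each $i\in\{1,\dots,m\}$ a type in $\{1,2\}$ and a rational affine function $\varphi_i(x)=b_i+\sum_jM_{ij}x_j$ of the variables of the other type, with $|b_i|\le3$ and $\sum_j|M_{ij}|\le6$.*

*One can compute in polynomial time a box market $\{G(x):x\in[0,1]^m\}$ in which changing $x_i$ is a trade between two banks $v_i$ and $w_i$. For both banks $u\in\{v_i,w_i\}$, the values $f_u(k)$ with $k<K$ do not depend on $x$, and*
$$f_u(K)=C_u-c_i\,\ell_i(x),\qquad \big|\,\ell_i(x)-|x_i-\varphi_i(x)|\,\big|\le0.01,$$
*where $C_u$ and $c_i\ge10^{-6}/m$ are constants.*

*Proof.* First let $K=1$. We use $q=4$ and $\varepsilon=10^{-4}/m$. For $\xi\in\mathbb R^2$, write $\iota(\xi)=(\xi^1,-\xi^1,\xi^2,-\xi^2)$. Define

- $p_i=(\varepsilon,1)$ and $\chi_i=(1,1,-1,-1)$ for type 1;
- $p_i=(1,\varepsilon)$ and $\chi_i=(-1,-1,1,1)$ for type 2.

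Let $\xi_1,\dots,\xi_m\in\mathbb R^2$ be the unique solution of
$$\xi_i^t=x_ip_i^t-\varepsilon\,\varphi_i(\xi^t_1,\dots,\xi_m^t),\qquad t=1,2.\tag{4}$$

We give a scheme whose tilts are $h_{v_i}=\chi_i+\iota(\xi_i)$ and $h_{w_i}=\chi_i-\iota(\xi_i)$. With $R_i=\varepsilon b_i\,\iota(1,1)+\varepsilon\sum_jM_{ij}\,\iota(\xi_j)$, take
$$P_i=0,\qquad Q_i=\iota(p_i),\qquad V_i=\chi_i-R_i,\qquad W_i=\chi_i-\iota(p_i)+R_i.$$
To turn $V_i$ and $W_i$ into forms, replace each term $\lambda\,\iota(\xi_j)$ by $\lambda(h_{v_j}-\chi_j)$ if $\lambda>0$, and by $|\lambda|(h_{w_j}-\chi_j)$ if $\lambda<0$. The coefficients sum to at most $12m\varepsilon\le1/32$. We can take $\beta=3$, so that $\gamma=1/24$. By (4), the stated tilts solve (1).

Equation (4) gives $\|\xi\|_\infty\le2$. If $i$ has type $t$, then every $j$ of the other type has $p_j^t=1$, and so $|\xi_j^t-x_j|\le15\varepsilon$. Therefore
$$\big|\xi_i^t/\varepsilon-(x_i-\varphi_i(x))\big|\le90\varepsilon\le0.01.$$
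The largest coordinate of both $h_{v_i}$ and $h_{w_i}$ is $1+|\xi_i^t|$. By Lemma 2(c), $f_u(0)$ is constant and
$$f_u(1)=d_i\big(3g_u/4-\gamma-\gamma|\xi_i^t|\big).$$
This proves the claim with $\ell_i=|\xi_i^t|/\varepsilon$ and $c_i=d_i\gamma\varepsilon$.

For $K>1$ we use a variant of the boolean gadget of [16]. Remove the funds of each source $s$, and give it $K$ new debtors. Each of them has funds $2E$, owes $E$ to $s$, and owes $E$ to an outside creditor. Then $s$ pays in full unless all $K$ debtors are hit, in which case it pays nothing. So smaller shocks do not affect the traders, and $f_u(K)$ equals the value computed above for $f_u(1)$. ∎

**Theorem 10.** *Fix $K\ge1$. In the limited worst-set model, given a box market and a rational $\delta>0$, finding a $\delta$-stable network is PPAD-complete. Hardness holds even if all amounts and $1/\delta$ are polynomially bounded.*

*Proof.* Membership follows from a quantitative version of the proof of Theorem 8, given in Appendix C.

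For hardness we reduce from Pure-Circuit, which is PPAD-complete [4, Theorem 2.1]. An instance consists of nodes, each of which is the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ subject to the following conditions.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, then both outputs equal it.

For every node $u$, introduce a variable $x_u$ of type 1 and a variable $x_{u'}$ of type 2, with $\varphi_{u'}=x_u$. For a NOR gate with inputs $u,v$ and output $w$, let $\varphi_w=2-3x_{u'}-3x_{v'}$. For a PURIFY gate with input $u$ and outputs $v,w$, let $\varphi_v=5x_{u'}-1$ and $\varphi_w=5x_{u'}-3$. Apply Lemma 9, and set $\delta=10^{-8}/m$.

Let $[t]$ be the point of $[0,1]$ closest to $t$. Moving $x_i$ to $[\varphi_i(x)]$ decreases $\ell_i$ by at least $|x_i-[\varphi_i(x)]|-0.02$. Since $0.03\,c_i>\delta$, every $\delta$-stable network satisfies
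$$|x_i-[\varphi_i(x)]|\le0.05\quad\text{for all } i.\tag{5}$$
Hence $|x_{u'}-[\varphi_u(x)]|\le0.1$ for every node $u$. Give $u$ the value $0$ if $x_{u'}\le0.1$, the value $1$ if $x_{u'}\ge0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs $0$ give $\varphi_w\ge1.4$, and an input $1$ gives $\varphi_w\le-0.7$. At a PURIFY gate, input $0$ makes both functions negative, and input $1$ makes both exceed $1$. Moreover, $x_{u'}\ge0.4$ gives $v$ the value $1$, while $x_{u'}\le0.6$ gives $w$ the value $0$. So all gates are satisfied. ∎

### 5.4 More than two banks

Papp and Wattenhofer also consider reorganizations with more than two participants. Theorem 8 does not extend to arbitrary groups of banks.

**Theorem 11.** *In the limited worst-set model with any fixed $K\ge1$, there is a box market with exactly four trading banks and a network $G_0$ such that all four are strictly worse off in every stable network than in $G_0$. Consequently, no network of this market is stable against both bilateral trades and joint trades of four banks.*

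*Proof.* Apply Lemma 9 with $m=2$, $\varphi_1=2+2x_2$ and $\varphi_2=2+2x_1$. In $G_0=G(0,0)$ we have $\ell_1,\ell_2\le2.01$. By (5), a stable network has $x_1,x_2\ge0.95$, and hence $\ell_1,\ell_2\ge2.89$. All four banks would gain by returning to $G_0$ together. ∎

## 6 Conclusion

Under worst-case shocks, swaps that benefit both parties need not lead anywhere. With entire contracts, a stable network may not be reachable at all, and predicting termination is PSPACE-hard even if the network stays acyclic. With divisible contracts and outside creditors, a stable network always exists. However, it can be hard to find, and it can be worse for the traders than the network they started from.

Several questions remain open. Our lower bounds use different weights or non-transferable contracts to limit the available trades. They do not cover unit-weight networks or completely free trade in divisible debts. We have not shown that the networks of Theorem 8 can be reached by beneficial trades. We also do not know whether that theorem holds without outside creditors, or for trades among three banks.

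## References

[1] A. Billot, A. Chateauneuf, I. Gilboa, J.-M. Tallon. Sharing beliefs: between agreeing and disagreeing. *Econometrica* 68, 2000.

[2] T. Chatain, S. Haar, J. Kolčák, L. Paulevé, A. Thakkar. Concurrency in Boolean networks. arXiv:1905.13467.

[3] V. Chvátal. On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal, 1973.

[4] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS* 2022. arXiv:2209.15149.

[5] J. R. Donaldson, G. Piacentino, X. Yu. Systemic risk in financial networks revisited: debt dilution as a backdoor bail-in. arXiv:2608.13979.

[6] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47, 2001.

[7] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39, 2010.

[8] H. Froese, M. Hoefer, L. Wilhelmi. Dynamic debt swapping in financial networks. arXiv:2302.11250.

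[9] M. Gadouleau, D. C. Kutner. Generalising the maximum independent set algorithm via Boolean networks. arXiv:2403.17658.

[10] P. Glasserman, H. P. Young. How likely is contagion in financial networks? *Journal of Banking & Finance* 50, 2015.

[11] M. Hoefer, L. Huth, L. Wilhelmi. Fractional claims trades and donations in financial networks. arXiv:2502.06515.

[12] M. Hoefer, C. Ventre, L. Wilhelmi. Algorithms for claims trading. *STACS* 2024. arXiv:2402.13627.

[13] M. O. Jackson, A. Watts. The evolution of social and economic networks. *Journal of Economic Theory* 106, 2002.

[14] P. Kanellopoulos, M. Kyropoulou, H. Zhou. Debt transfers in financial networks: complexity and equilibria. *AAMAS* 2023.

[15] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[16] P. A. Papp, R. Wattenhofer. Debt swapping for risk mitigation in financial networks. *EC* 2021. arXiv:2107.05359.

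[17] L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an interbank network. *Management Science* 59, 2013.

[18] S. Schuldenzucker, S. Seuken, S. Battiston. Finding clearing payments in financial networks with credit default swaps is PPAD-complete. *ITCS* 2017.

## Appendix A: Proof of Lemma 2

*The contracts.* Let $g_F=1,1,2,3$ for $F=P_i,Q_i,V_i,W_i$, respectively. The debts to the traders are as listed in (a), so a form bank $F$ of pair $i$ owes them $g_Fd_i\le4$ in total.

Each form $F=b+\sum_u\lambda_uh_u$ gets a size $c_F\in[7,8]$, chosen below. Put $\pi_{u,F}=g_u\lambda_u/g_F$ and $\pi_F=\sum_u\pi_{u,F}\le1/8$. For traders $u$ and sources $s$, set
$$l_{u,F}=c_F\,\pi_{u,F},\qquad l_{s,F}=c_F\Big(\frac{1-\pi_F}{q}+\frac{\gamma b_s}{g_F}\Big).$$
The second amount is positive by the choice of $\gamma$. The debts to $F$ sum to $c_F$.

So far, a form bank is owed at least $7$ and owes at most $4$. A trader is owed $g_ud_i\ge3$ and owes at most $8\cdot4/32=1$. A source has funds $33m$ and owes at most $32m$. Each of these banks thus has a positive surplus that does not depend on $x$. We let it owe exactly this surplus to the two outside creditors, in two positive parts.

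Fix all liabilities except those from $P_i,Q_i$ to $v_i,w_i$, and fix all incoming and outgoing totals. The remaining networks are exactly the $G(x)$, so they form a box market. This proves (a).

*The available swaps.* The numbers $d_i,2d_i,3d_i$ for $1\le i\le m$ are all distinct. Choose the sizes $c_F$ one at a time, so that no contract into $F$ has the weight of a previously defined contract. Then split the surpluses one at a time, so that both parts have new and different weights.

Each choice has polynomially many forbidden values, so it can be made on a grid of polynomial size. For $x\in\{0,1\}^m$, two contracts of equal weight now either have the same creditor, or they are the two contracts of weight $d_i$. The former cannot be swapped. The latter satisfy Definition 1, and swapping them flips $x_i$. This proves (b).

*The assets.* Every bank $u\notin O$ has $a_u\le l_u$ under every shock. So its clearing equation is the linear equation $l_ur_u=a_u$. This linear system has a unique solution, because the debts to $O$ make it strictly diagonally dominant. We claim that the solution is
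$$r_s=y_s,\qquad r_u=\bar y+\frac{\gamma}{g_u}\langle h_u,y\rangle,\qquad r_F=\bar y+\frac{\gamma}{g_F}\langle F(h),y\rangle$$
for sources, traders and form banks. Indeed, with these values,
$$\frac{a_F}{c_F}=\pi_F\bar y+\frac{\gamma}{g_F}\sum_u\lambda_u\langle h_u,y\rangle+(1-\pi_F)\bar y+\frac{\gamma}{g_F}\langle b,y\rangle=r_F.$$
By (1), we also have
$$a_{v_i}=d_i\big(2r_{V_i}+(1-x_i)r_{P_i}+x_ir_{Q_i}\big)=d_i\big(3\bar y+\gamma\langle h_{v_i},y\rangle\big)=l_{v_i}r_{v_i}.$$
The calculation for $w_i$ is the same. This proves (c). ∎

## Appendix B: Proof of Lemma 5

*The digraph.* The vertices form one group for each tape cell and one control group. Each group has a successor relation.

- The group of cell $j$ consists of $c_{j,0},\hat c_{j,1},c_{j,1},\hat c_{j,0}$, which succeed each other in this cyclic order.
- For every triple $t$ of a machine state, a head position and a scanned bit, the control group has a vertex $\mathrm{read}_t$. If the machine halts at $t$, this vertex has no successor. Otherwise its successor is a vertex $\mathrm{write}_t$, whose successor is a vertex $\mathrm{check}_t$. The successors of $\mathrm{check}_t$ are the two read vertices of the next state and position.

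For distinct vertices $a,a'$ of one group, we add the arc $a\to a'$ unless $a'$ is a successor of $a$. No two vertices succeed each other, so every vertex has an arc to each of its predecessors.

Suppose that $t$ scans bit $b$ in cell $j$ and writes $b'$. We call $\mathrm{read}_t$ a *test* for $(j,b)$, and $\mathrm{check}_t$ a test for $(j,b')$. We add two kinds of *guard arcs* between groups.

- A test for $(j,b)$ receives an arc from each vertex of cell $j$ other than $c_{j,b}$.
- The vertex $\hat c_{j,b}$ receives an arc from every control vertex, except for the write vertices that write $b$ into cell $j$.

*One replacement.* Identify a state with its set $S$ of on vertices. Call $S$ *tidy* if it contains exactly one vertex of each group and spans no arc. In a tidy state, the unhappy vertices are the successors of members of $S$ that receive no guard arc from $S$.

Suppose that there is exactly one such vertex $a'$, that it succeeds $a\in S$, and that it sends no guard arc into $S$. After $a'$ is switched on, it is happy. Every off vertex still has an on in-neighbor, and $a$ is the only on vertex with an on in-neighbor. So $a$ is the only unhappy vertex, and switching it off gives a tidy state. We say that $a'$ *replaces* $a$.

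*One step of the machine.* We represent a configuration by its vertex $\mathrm{read}_t$ together with the vertices $c_{j,b_j}$ of its tape contents. This state is tidy. Let $x^0$ represent the initial configuration.

A read vertex guards all vertices $\hat c$. Hence a halting configuration is a kernel. In any other configuration, say with $t$ scanning $b$ in cell $j$ and writing $b'$, the following replacements occur.

1. The only unguarded successor is $\mathrm{write}_t$, which replaces $\mathrm{read}_t$.
2. If $b'\ne b$, then $c_{j,b}$ guards $\mathrm{check}_t$, and the only unguarded successor is $\hat c_{j,b'}$. It replaces $c_{j,b}$ and also guards $\mathrm{check}_t$. Now the only unguarded successor is $c_{j,b'}$, which replaces $\hat c_{j,b'}$.
3. Cell $j$ is now at $c_{j,b'}$, so $\mathrm{write}_t$ guards the successor in every cell. The only unguarded successor is $\mathrm{check}_t$, which replaces $\mathrm{write}_t$.
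4. The vertex $\mathrm{check}_t$ guards all vertices $\hat c$. Exactly one of its successors is unguarded, namely the read vertex of the bit actually stored at the next position. This vertex replaces $\mathrm{check}_t$.

No entering vertex sends a guard arc into $S$. Control vertices only guard vertices $\hat c$, and none of these is on when a control vertex enters. Cell vertices only guard tests, and they enter only while the control group is at a write vertex.

The resulting state represents the next configuration, and every state on the way has exactly one unhappy vertex. The lemma follows by induction. ∎

## Appendix C: Membership in PPAD

We use the following result [7, Proposition 2.2]. Consider self-maps of polytopes given by rational linear inequalities. If the maps are computable in polynomial time on rational points and have Lipschitz constants of polynomial bit length, then finding a point that is moved by at most a given rational tolerance is in PPAD.

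*The fixed point problem.* Let $X$ be the polytope of all pairs $\psi=(L,\mu)$, where $L\in\mathcal M$ and $\mu$ consists of a probability distribution $\mu_{v,k}$ on $\mathcal S_k$ for each $v\in B_0$ and $k\le K$. Since $K$ is fixed, $X$ has a description of polynomial size. Put
$$\omega_v=\sum_{k\le K}\ \sum_{e\in\mathcal S_k}\mu_{v,k}(e)\,r(L,e).$$

Define a vector field $\Phi$ on $X$. Its coordinate for $l_{u,v}$ is $\omega_v(u)$, or zero if $v\in O$. Its coordinate for $\mu_{v,k}(e)$ is $-a_v(L,e)$. Let $T(\psi)$ be the Euclidean projection of $\psi+\Phi(\psi)$ onto $X$.

Clearing and projection [15] take polynomial time. By Lemma 7(a), $T$ has a Lipschitz constant of polynomial bit length. So the cited result applies to $T$.

For every $\psi'\in X$, the projection satisfies $\langle\psi+\Phi(\psi)-T(\psi),\psi'-T(\psi)\rangle\le0$. This implies
$$\langle\Phi(\psi),\psi'-\psi\rangle\le\|T(\psi)-\psi\|_2\,\big(\operatorname{diam}X+\|\Phi(\psi)\|_2\big).$$
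With a tolerance of polynomial bit length, we thus obtain a point $\psi=(L,\mu)$ such that
$$\langle\Phi(\psi),\psi'-\psi\rangle\le\delta_0:=\frac{\eta^2\delta}{2K+3}\qquad\text{for all }\psi'\in X.\tag{6}$$

*Stability of $L$.* For $e\in\mathcal S_k$, let $s_{v,k}(e)=a_v(L,e)-f_v(k)\ge0$. Varying only $\mu_{v,k}$ in (6) shows that the mean of $s_{v,k}$ under $\mu_{v,k}$ is at most $\delta_0$.

Consider a trade $z$ with $\Delta_{v,k}:=f'_v(k)-f_v(k)\ge0$ for both parties and all $k\le K$. Under a shock $e\in\mathcal S_k$, the assets of $v_1$ change by at least $\Delta_{v_1,k}-s_{v_1,k}(e)$. Lemma 7(b) therefore gives
$$\langle z,r(L,e)\rangle\ge\eta\,\Delta_{v_1,k}-s_{v_1,k}(e)/\eta.$$
The same holds for $v_2$ with $-z$. We average over the shocks and sum over $k$ and both parties. Applying (6) to the change of $L$ alone, we get
$$\delta_0\ \ge\ \langle z,\omega_{v_1}-\omega_{v_2}\rangle\ \ge\ \eta\sum_{k\le K}(\Delta_{v_1,k}+\Delta_{v_2,k})-\frac{2(K+1)\delta_0}{\eta}.$$
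Hence the gains sum to at most $(2K+3)\delta_0/\eta^2=\delta$, and $L$ is $\delta$-stable. ∎
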